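# A Short Convergence Proof for the Subspace Minimization Barzilai–Borwein Method in Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subspace minimization Barzilai–Borwein method for multiobjective optimization (SMBBMO) has two convergence theorems. For continuously differentiable objectives with a compact level set, accumulation points exist and are Pareto critical. With Lipschitz gradients and a global error bound, a merit function converges Q-linearly.

We derive both from an elementary lemma on positively homogeneous functions, without KKT conditions, duality or a summability argument. The earlier proofs rely on uniform eigenvalue bounds for the 2×2 model matrices, which the method's Cholesky safeguard does not enforce. Our proofs do not need these bounds. When the bounds hold, we recover the published rate constant. An example shows that this particular constant can be wrong when they fail.

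**Keywords:** multiobjective optimization; subspace minimization; Barzilai–Borwein method; Wolfe conditions; global convergence

## 1. Introduction

Consider the unconstrained multiobjective optimization problem

$$\min_{x\in\mathbb R^n}F(x),\tag{MOP}$$

where $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable. Descent methods for (MOP), such as that of Fliege and Svaiter [4], find a direction that improves every objective and then search along it. Chen, Tang and Yang [2] rescaled the gradients in this scheme by Barzilai–Borwein (BB) parameters. SMBBMO follows the subspace idea of Yuan and Stoer [12] and minimizes a quadratic model over combinations of the BB direction and the previous step.

We take the method and its convergence theorems from Mahgoob [9]. They appear earlier, with essentially the same proofs, in Chen, Tang and Yang [3]. Those proofs adapt the scalar analysis of Lapucci, Liuzzi, Lucidi and Sciandrone [6]. KKT identities and eigenvalue bounds give two descent estimates and a two-sided bound on the length of the direction. A summability argument and an external lemma on limits of BB directions then give global convergence, and a stepsize lemma gives the rate.

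The Wolfe conditions, however, do not depend on the length of the direction. It is enough to estimate its *slope*, the first-order decrease per unit length. This leads to the following analysis.

- **Direction.** One lemma, proved by minimizing along rays, handles both subproblems of the method and bounds the slope from below.
- **Global convergence.** Near a noncritical point the slope stays away from zero, which contradicts the Wolfe conditions. This uses only continuity of the gradients, with a compact level set supplying an accumulation point.
- **Linear convergence.** With Lipschitz gradients, every objective decreases by a multiple of the squared slope, and the error bound gives a Q-linear rate for the merit function. The specific constant of [3, 9] follows under the eigenvalue bounds from which it is derived there. Without them that constant is false in general.

Reading the Wolfe conditions through the slope is classical [11, 13]; see [8] for vector optimization. The closest recent instance is [7, Theorem 1], which treats a BB conjugate gradient method whose directions satisfy descent and length bounds by construction. Our lemma is also standard in substance; compare [1, Section 9.4] and [5, Lemma 2.3(d)]. Our contribution is the direct slope estimate for SMBBMO (Proposition 3.1) and the resulting removal of the eigenvalue bounds. The proofs invoke no result from these references.

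Section 2 contains the notation and the lemma. Section 3 describes the method and estimates the slope. Section 4 proves the two theorems, Section 5 gives the example, and Section 6 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|z\|_H=\sqrt{\langle z,Hz\rangle}$ for positive definite $H$, and $[m]=\{1,\dots,m\}$. The orders $\preceq$ and $\prec$ on $\mathbb R^m$ are componentwise. For $\alpha\in\mathbb R^m_{++}$, put

$$D_\alpha(x,d):=\max_{i\in[m]}\frac{\langle\nabla F_i(x),d\rangle}{\alpha_i},\qquad L_F(x_0):=\{x:F(x)\preceq F(x_0)\}.$$

**Definition 2.1.** A point $x^*$ is *Pareto critical* if there is no $w\in\mathbb R^n$ with $\langle\nabla F_i(x^*),w\rangle<0$ for all $i\in[m]$.

**Lemma 2.2.** *Let $N$ be a norm, let $\varphi(tw)=t\varphi(w)$ for all $w$ and all $t\ge0$, and let $z$ minimize $\varphi+\frac12N^2$. Then*

$$-\varphi(z)=N(z)^2,\qquad -\varphi(w)\le N(z)N(w)\quad\text{for all }w.$$

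*Proof.* The function $t\varphi(z)+\frac12t^2N(z)^2$, $t>0$, is least at $t=1$. This gives the identity and shows that the minimum value is $-\frac12N(z)^2$. If $\varphi(w)<0$, the least value on the ray through $w$ is $-\frac12\varphi(w)^2/N(w)^2$, and comparing the two values gives the inequality. If $\varphi(w)\ge0$, the inequality is trivial. ∎

## 3. The Subspace Minimization Barzilai–Borwein Method for MOPs

The method has parameters $0<\alpha_{\min}\le\alpha_{\max}$, $0<c_1\le c_2$ and $0<\sigma_1\le\sigma_2<1$. At iteration $k$, truncated BB rules produce two vectors

$$\alpha^k,\ \bar\alpha^k\in[\alpha_{\min},\alpha_{\max}]^m.$$

We allow any vectors in this box, so the rules need not be repeated.

### 3.1. Choice of Subspace

The BB direction is

$$v_k:=\arg\min_{v\in\mathbb R^n}\Big\{D_{\alpha^k}(x_k,v)+\tfrac12\|v\|^2\Big\}.\tag{1}$$

By Lemma 2.2, for all $i\in[m]$ and $w\in\mathbb R^n$,

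$$\langle\nabla F_i(x_k),v_k\rangle\le-\alpha_{\min}\|v_k\|^2,\qquad -D_{\alpha^k}(x_k,w)\le\|v_k\|\,\|w\|.\tag{2}$$

In particular, $x_k$ is Pareto critical if $v_k=0$. Otherwise, for $k\ge1$, the subspace is spanned by the unit vectors

$$\hat v_k:=v_k/\|v_k\|,\qquad \hat s_{k-1}:=s_{k-1}/\|s_{k-1}\|,\qquad\text{where }s_{k-1}:=x_k-x_{k-1}.$$

These vectors need not be linearly independent.

### 3.2. Selection of the Local Model

The search direction is $d_k=a_k\hat v_k+b_k\hat s_{k-1}$, where $(a_k,b_k)$ solves

$$\min_{(a,b)\in\mathbb R^2}\ D_{\bar\alpha^k}(x_k,a\hat v_k+b\hat s_{k-1})+\tfrac12\|(a,b)\|_{\widehat H_k}^2.\tag{3}$$

This is subproblem (4) of [9] in the variables $a=\mu\|v_k\|$ and $b=\nu\|s_{k-1}\|$.

The matrix $\widehat H_k$ is built from the gradient differences

$$y=\sum_i\omega_i\big(\nabla F_i(x_k)-\nabla F_i(x_{k-1})\big),\qquad y^v=\sum_i\omega_i\big(\nabla F_i(x_k)-\nabla F_i(x_k-v_k)\big).$$

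We suppress the index $k$ on these vectors and on matrix entries. The weights are $\omega_i=\bar\lambda_i\bar\alpha_i^{k-1}$ in [9] and $\omega_i=\bar\lambda_i/\bar\alpha_i^{k-1}$ in [3], where $\bar\lambda$, the previous dual solution, lies in the unit simplex. We use only that they are nonnegative with sum at most $W:=\max\{\alpha_{\max},1/\alpha_{\min}\}$. Set

$$h_{11}=\frac{\rho^{(1)}}{\|v_k\|^2},\qquad h_{21}=\frac{\langle\hat v_k,y\rangle}{\|s_{k-1}\|},\qquad h_{22}=\frac{\rho^{(2)}}{\|s_{k-1}\|^2}.$$

Here $\rho^{(1)}=\langle v_k,y^v\rangle$ if this is positive, and $\rho^{(1)}=\|v_k\|\|y^v\|$ otherwise. Likewise $\rho^{(2)}=\langle s_{k-1},y\rangle$ if this is positive. Its value in the other case does not affect the analysis.

Let $\pi(h)=h$ for $h>c_1$, and $\pi(h)=c_2$ otherwise. The modified Cholesky step sets

$$\ell_{11}=\sqrt{\pi(h_{11})},\quad \ell_{21}=\frac{h_{21}}{\ell_{11}},\quad \ell_{22}=\sqrt{\pi(h_{22}-\ell_{21}^2)},\quad \widehat H_k=\begin{bmatrix}\ell_{11}&0\\ \ell_{21}&\ell_{22}\end{bmatrix}\begin{bmatrix}\ell_{11}&\ell_{21}\\0&\ell_{22}\end{bmatrix}.$$

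These definitions and the Cauchy–Schwarz inequality give

$$c_1\le\ell_{11}^2\le\max\Big\{c_2,\frac{\|y^v\|}{\|v_k\|}\Big\},\qquad \ell_{22}^2\ge c_1,\qquad \ell_{21}^2\le\frac{\|y\|^2}{c_1\|s_{k-1}\|^2}.\tag{4}$$

The analysis in [3, 9] uses the condition

$$c_1\le\lambda_{\min}(\widehat H_k)\le\lambda_{\max}(\widehat H_k)\le c_2\qquad\text{for all }k\ge1.\tag{S}$$

The Cholesky step does not guarantee (S). For instance, it leaves an entry $h_{11}>c_2$ unchanged. We assume (S) only where we say so.

### 3.3. The Algorithm and Its Descent Direction

**Algorithm (SMBBMO).** Given $x_0$, for $k=0,1,\dots$:

1. Compute $v_k$ from (1), and stop if $v_k=0$.
2. If $k=0$, set $d_0=v_0$ and $\bar\alpha^0=\alpha^0$. Otherwise compute $d_k$ from (3).
3. Set $x_{k+1}=x_k+t_kd_k$, where $t_k>0$ satisfies the Wolfe conditions

$$F_i(x_{k+1})-F_i(x_k)\le\sigma_1\bar\alpha_i^k\,t_kD_{\bar\alpha^k}(x_k,d_k)\qquad(i\in[m]),\tag{5}$$

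$$D_{\bar\alpha^k}(x_{k+1},d_k)\ge\sigma_2D_{\bar\alpha^k}(x_k,d_k).\tag{6}$$

We compare the slope $\gamma_k$ of $d_k$ with a lower bound $\eta_k$ for the slope of $v_k$:

$$\gamma_k:=\frac{-D_{\bar\alpha^k}(x_k,d_k)}{\|d_k\|},\qquad \eta_k:=\frac{\alpha_{\min}}{\alpha_{\max}}\|v_k\|.$$

Lemma 2.2 gives $\gamma_0=\|v_0\|\ge\eta_0$. For $k\ge1$, put

$$\chi_k:=\frac{\ell_{11}^2}{\lambda_{\min}(\widehat H_k)}\ge1,\qquad G_k:=\max_{i\in[m]}\frac{\|\nabla F_i(x_k)\|}{\alpha_{\min}}.$$

**Proposition 3.1.** *If $k\ge1$ and $v_k\ne0$, then $d_k\neq0$, $\gamma_k>0$, and*

$$\eta_k\le\sqrt{2\chi_k}\;\gamma_k,\tag{7}$$

$$\eta_k^2\le G_k\Big(1+\frac{2\ell_{11}}{\ell_{22}}\Big)\gamma_k.\tag{8}$$

*Proof.* Drop the iteration indices, and write $g_i=\nabla F_i(x)/\bar\alpha_i$ and $R=\|(a,b)\|_{\widehat H}$. By (2), $\langle g_i,\hat v\rangle\le-\eta$ for every $i$; in particular $\eta\le G$. Lemma 2.2, applied to (3) with $w=(1,0)$, gives

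$$-D_{\bar\alpha}(x,d)=R^2,\qquad \eta\le\ell_{11}R.$$

Hence $R>0$, $d\ne0$, $\gamma>0$, and

$$\eta R\le\ell_{11}\gamma\|d\|.\tag{9}$$

Since $\|d\|\le|a|+|b|\le R\sqrt{2/\lambda_{\min}(\widehat H)}$, this proves (7).

For (8), choose $j$ with $\langle g_j,d\rangle=-\gamma\|d\|$. Then

$$\eta|a|\le|\langle g_j,a\hat v\rangle|=|\langle g_j,d-b\hat s\rangle|\le\gamma\|d\|+G|b|,$$

so $\eta\|d\|\le\gamma\|d\|+2G|b|$. Multiply by $\eta/\|d\|$, and use $\eta\le G$, $|b|\le R/\ell_{22}$ and (9). ∎

## 4. Convergence Analysis

If the algorithm stops, it does so at a Pareto critical point. As in [3, 9], we therefore consider an infinite sequence $\{x_k\}$ generated by it. In terms of the slope, the Wolfe conditions give

$$F_i(x_k)-F_i(x_{k+1})\ge\sigma_1\alpha_{\min}\gamma_k\|s_k\|\qquad(i\in[m]),\tag{10}$$

$$\max_{i\in[m]}\|\nabla F_i(x_{k+1})-\nabla F_i(x_k)\|\ge(1-\sigma_2)\alpha_{\min}\gamma_k.\tag{11}$$

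Indeed, (10) follows from (5) and $s_k=t_kd_k$. For (11), an index $j$ attaining the maximum on the left of (6) satisfies

$$\langle\nabla F_j(x_{k+1})-\nabla F_j(x_k),d_k\rangle\ge(1-\sigma_2)\bar\alpha_j^k\gamma_k\|d_k\|.$$

### 4.1. Global Convergence

**Theorem 4.1.** *Let $F$ be continuously differentiable and let $L_F(x_0)$ be compact. Then $\{x_k\}$ has an accumulation point, and every accumulation point lies in $L_F(x_0)$ and is Pareto critical.*

*Proof.* By (10) the iterates stay in the compact set $L_F(x_0)$, so only criticality needs proof. Suppose that a subsequence $\{x_k\}_{k\in K}$ converges to a noncritical point $x^*$. Choose $w$ with $\langle\nabla F_i(x^*),w\rangle<0$ for all $i$.

Along $K$, the numbers $G_k$ are bounded, and (2) gives $\|v_k\|\le G_k$ and $\liminf_{k\in K}\|v_k\|>0$. By continuity of the gradients $y^v$ is bounded along $K$, and by (4) so is $\ell_{11}/\ell_{22}$. Thus (8) yields

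$$\liminf_{k\in K}\gamma_k>0.$$

The monotone sequence $\{F_1(x_k)\}$ converges to $F_1(x^*)$, so (10) forces $s_k\to0$ along $K$. Then $x_k$ and $x_{k+1}$ both tend to $x^*$ along $K$, and the left side of (11) tends to zero. This is a contradiction. ∎

### 4.2. Linear Convergence

Progress is measured by the merit function of [10],

$$u_0(x):=\sup_{x'\in\mathbb R^n}\min_{i\in[m]}\{F_i(x)-F_i(x')\}\ge0.$$

**Definition 4.2.** $F$ satisfies a *global error bound* with constant $\kappa>0$ if $u_0(x)\le\kappa\|v(x)\|^2$ for all $x$, where $v(x)$ is the BB direction at $x$.

We use this only at the iterates, where it reads $u_0(x_k)\le\kappa\|v_k\|^2$.

**Theorem 4.3.** *Suppose that $F$ satisfies the global error bound and that every $\nabla F_i$ is Lipschitz continuous with constant $L_{\max}>0$. Then $\chi:=\sup_{k\ge1}\chi_k$ is finite, and for all $k\ge0$,*

$$u_0(x_{k+1})\le(1-r)\,u_0(x_k),\qquad r:=\frac{\sigma_1(1-\sigma_2)\alpha_{\min}^4}{2\chi\kappa L_{\max}\alpha_{\max}^2}>0.\tag{12}$$

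*If (S) also holds, then $\chi\le c_2/c_1$, so the inequality holds with the constant of [3, 9]:*

$$r=\frac{\sigma_1t_{\min}\alpha_{\min}^3}{c_2\kappa\alpha_{\max}^2},\qquad t_{\min}:=\frac{(1-\sigma_2)c_1\alpha_{\min}}{2L_{\max}}.\tag{13}$$

*Proof.* Under (S), the bound $\chi\le c_2/c_1$ is immediate, since $\ell_{11}^2$ is a diagonal entry of $\widehat H_k$. In general, put $M=\max\{c_2,WL_{\max}\}$. Then (4) gives $\ell_{11}^2\le M$ and $\ell_{21}^2\le M^2/c_1$, so

$$\chi_k\le\ell_{11}^2\,\frac{\operatorname{tr}\widehat H_k}{\det\widehat H_k}=1+\frac{\ell_{11}^2+\ell_{21}^2}{\ell_{22}^2}\le\Big(1+\frac M{c_1}\Big)^2.$$

The left side of (11) is at most $L_{\max}\|s_k\|$. Combining this with (10), then using (7) (or $\gamma_0\ge\eta_0$) and the error bound, we obtain for every $i$

$$F_i(x_k)-F_i(x_{k+1})\ge\frac{\sigma_1(1-\sigma_2)\alpha_{\min}^2}{L_{\max}}\,\gamma_k^2\ge r\kappa\|v_k\|^2\ge r\,u_0(x_k).$$

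Thus $F_i(x_{k+1})-F_i(x')\le F_i(x_k)-F_i(x')-r\,u_0(x_k)$ for all $i$ and $x'$. Taking the minimum over $i$ and the supremum over $x'$ proves (12). ∎

**Remark 4.4.** If (S) is granted, as in [3, 9], the argument is shorter still. Inequalities (2) and (7) give $\liminf_{k\in K}\gamma_k>0$ at once, so (4), (8) and the trace estimate can all be deleted. That version applies to any symmetric matrices satisfying (S), with any constants $0<c_1\le c_2$, however the matrices are constructed.

## 5. A Numerical Example

We show that (13) can fail if $c_1,c_2$ are merely the thresholds of the Cholesky step. Take $m=1$, $n=2$ and

$$F(\xi,\zeta)=\xi+10\zeta+\tfrac12\big(\xi_+^2+100\,\xi_-^2+100\,\zeta_+^2+\zeta_-^2\big),$$

where $\xi_\pm=\max\{\pm\xi,0\}$ and likewise for $\zeta$. Choose

$$\alpha_{\min}=\alpha_{\max}=1,\qquad\sigma_1=\tfrac14,\qquad\sigma_2=\tfrac34,\qquad c_1=c_2.$$

Then $v=-\nabla F$ and $u_0=F-\min F$. The function is $1$-strongly convex with a $100$-Lipschitz gradient. Hence we may take $\kappa=\frac12$ and $L_{\max}=100$, and (13) gives $r=1/1600$.

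Start from $x_0=(1/199,\,1/10)$, where $\nabla F(x_0)=200x_0$. The step $t_0=1/200$ leads to $x_1=0$. It satisfies (5) and (6), because

$$\langle\nabla F(x_0),s_0\rangle=-2.005\ldots,\quad\langle\nabla F(x_1),s_0\rangle=-1.005\ldots,\quad F(x_1)-F(x_0)=-1.505\ldots$$

The points $x_0$, $x_1$ and $x_1-v_1=(1,10)$ lie in the closed positive quadrant. There $\nabla F(x)=(1,10)+Ax$ with $A=\operatorname{diag}(1,100)$, so $y=As_0$ and $y^v=Av_1$. Thus $h_{11},h_{21},h_{22}$ form the Gram matrix of the independent vectors $\hat v_1,\hat s_0$ in the $A$-inner product.

Take $c_1=c_2$ smaller than both pivots $h_{11}$ and $h_{22}-h_{21}^2/h_{11}$. The Cholesky step leaves the matrix unchanged, so $d_1=-A^{-1}(1,10)=-(1,\,1/10)$. For every $t>0$,

$$F(td_1)\ge-2t+50t^2\ge-\tfrac1{50},$$

whereas $u_0(x_1)\ge F(0,0)-F(0,-10)=50$. Every stepsize therefore gives

$$u_0(x_2)\ge\Big(1-\frac1{2500}\Big)u_0(x_1)>\Big(1-\frac1{1600}\Big)u_0(x_1).$$

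The run can be continued indefinitely, since the Wolfe steps for this $F$ fill a nontrivial interval and can be chosen to miss the unique minimizer. So hypothesis (S) cannot be dropped from (13), although (12) remains valid.

## 6. Conclusions

Both convergence theorems for SMBBMO follow from a lower bound on the slope of the search direction, obtained by minimizing the model along rays. Accumulation points exist and are Pareto critical for continuously differentiable objectives with a compact level set. The merit function converges Q-linearly under Lipschitz gradients and a global error bound. Condition (S) is needed only for the particular constant (13).

## References

[1] S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

[2] J. Chen, L. P. Tang, and X. M. Yang. A Barzilai-Borwein descent method for multiobjective optimization problems. *European Journal of Operational Research*, 311(1):196–209, 2023.

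[3] J. Chen, L. P. Tang, and X. M. Yang. A subspace minimization Barzilai-Borwein method for multiobjective optimization problems. *Computational Optimization and Applications*, 92:155–178, 2025. Our comments refer to the preprint arXiv:2405.07996.

[4] J. Fliege and B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Mathematical Methods of Operations Research*, 51(3):479–494, 2000.

[5] C. He and Z. Liu. A new subspace minimization conjugate gradient method with an adaptive initial stepsize strategy for vector optimization. *arXiv preprint* arXiv:2612.05122.

[6] M. Lapucci, G. Liuzzi, S. Lucidi, and M. Sciandrone. A globally convergent gradient method with momentum. *arXiv preprint* arXiv:2403.17613.

[7] K. Liu, J. Chen, Y. Lv, S. Song, and J.-C. Yao. A Barzilai-Borwein conjugate gradient method for multiobjective optimization on Riemannian manifolds. *arXiv preprint* arXiv:2612.45868.

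[8] L. R. Lucambio Pérez and L. F. Prudente. Nonlinear conjugate gradient methods for vector optimization. *SIAM Journal on Optimization*, 28(3):2690–2720, 2018.

[9] S. T. Mahgoob. Barzilai–Borwein directions in restricted subspaces for vector optimization. 2025. doi:10.48047/jocaaa.2025.34.11.17.

[10] H. Tanabe, E. H. Fukuda, and N. Yamashita. New merit functions for multiobjective optimization and their properties. *Optimization*, 2024.

[11] P. Wolfe. Convergence conditions for ascent methods. *SIAM Review*, 11(2):226–235, 1969.

[12] Y. X. Yuan and J. Stoer. A subspace study on conjugate gradient algorithms. *Zeitschrift für Angewandte Mathematik und Mechanik*, 75(1):69–77, 1995.

[13] G. Zoutendijk. Nonlinear programming, computational methods. In J. Abadie, editor, *Integer and Nonlinear Programming*, pages 37–86. North-Holland, 1970.
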